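\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{step}{Step}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{On the first-passage exponents of many Brownian particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability that at least $k$ of $d$ independent Brownian particles are positive at every time up to $t$ decays as $t^{-p_{d,k}/2}$. We find an asymptotic equivalent of $p_{d,k}$ as $d\to\infty$ throughout the range $1\leq k\leq d$, which answers a question of Ben-Naim and Krapivsky. There are three regimes, with a transition in a window of width $\sqrt d$ around $k=d/2$. Above this window, and provided that $d-k\to\infty$, we also find the second term. For $k/d$ tending to a point of $(\frac12,1)$ it has order $d^{2/5}$, and it is governed by a fractional Brownian motion of index $\frac14$ pushed against a wall. Finally, we decide two conjectures on the asymptotic exactness of the approximation of cones by spherical caps. The one on the rank of the leader is true, and the one on the number of inversions is false.
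\end{abstract}

\maketitle

\section{Introduction and main results}

Let $B=(B_1,\ldots,B_d)$ describe $d\geq2$ independent standard Brownian particles on the line, and let $N(x)$ be the number of positive coordinates of $x\in\R^d$. For $1\leq k\leq d$, we study
\begin{equation*}
 \tau_{d,k}=\inf\{t\geq0: N(B(t))<k\}.
\end{equation*}
If the positive half-line is a room containing a gas, this is the first time that fewer than $k$ particles are in the room. For $k=1$ it is the hitting time of the negative orthant.

The time $\tau_{d,k}$ is the exit time from the cone $\cC_{d,k}=\{N\geq k\}$. For a connected open Lipschitz cone $\cC$ and a starting point in $\cC$, the probability of staying in $\cC$ until time $t$ is asymptotically proportional to $t^{-p(\cC)/2}$, where
\begin{equation*}
 p(\cC)=\sqrt{\lambda_1+(\tfrac d2-1)^2}-(\tfrac d2-1)
\end{equation*}
and $\lambda_1$ is the principal Dirichlet eigenvalue of $\cC\cap\mathbb S^{d-1}$; see \cite{DB,BS}. We set
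\begin{equation*}
 p_{d,k}=p(\cC_{d,k}),\qquad z=\frac{2k-d}{\sqrt d}.
\end{equation*}

Independence gives $p_{d,d}=d$. At the other end, Humbert and Raschel \cite{HR} proved that $c\,2^{-d}\leq p_{d,1}\leq Cd^22^{-d}$. The whole family was introduced by Ben-Naim and Krapivsky \cite{BK}, who replaced $\cC_{d,k}\cap\mathbb S^{d-1}$ by a spherical cap of equal volume \cite{BKcone}. They predicted that $p_{d,k}$ becomes a function of $z$ alone as $d\to\infty$. Their simulations support this, but disagree with the function given by the cap. They asked for an exact or asymptotically exact determination of the family \cite[Sec.~VII]{BK}. Our first theorem provides the latter. It involves three functions $\kappa$, $\theta$ and $I$.

Let $W$ be the two-sided fractional Brownian motion with $W_0=0$ and $\EE(W_t-W_s)^2=|t-s|^{1/2}$. For $0<b\leq1$, attach independent two-sided standard Brownian motions to the points of a Poisson process of intensity
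\begin{equation}\label{eq:intensity}
 \sqrt{\pi/8}\;b^{-2}(1-b\sgn x)\,dx .
\end{equation}
Let $J_b(t)$ be the net number of particles gained by the positive half-line between times $0$ and $t\in\R$. Independently, let $G_b$ be geometric with $\PP(G_b\geq j)=(\frac{1-b}{1+b})^j$ for $j=0,1,\ldots$, and let $\mathbf e$ be exponential with mean one. With $|\cdot|$ denoting Lebesgue measure, put
\begin{equation*}
 \cL_b=|\{t\in\R:J_b(t)\leq G_b\}|,\qquad
 \cL_0=|\{t\in\R:\sqrt2\,W_t+|t|^{1/2}\leq\mathbf e\}|,
\end{equation*}
and $\kappa(b)=\EE[1/\cL_b]$ for $0\leq b\leq 1$. The number $\kappa(0)$ is the Pickands constant of index $\frac12$, in the form given by Berman \cite{Be}.

For a continuous centered stationary Gaussian process $G$ with covariance $r$, put
\begin{equation}\label{eq:theta}
 \theta_r(\zeta)=-\lim_{T\to\infty}\frac1T\log\PP\bigl(G>\zeta\text{ on }[0,T]\bigr).
\end{equation}
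We write $\theta$ for $\theta_r$ when $r(t)=\frac2\pi\arcsin e^{-|t|}$.

Let $\gamma$ be the standard Gaussian measure and $\Phi$ its distribution function. For $\mu\geq0$, let $E(\mu)$ be the lowest eigenvalue of $f\mapsto-f''+xf'+\mu\one_{\{x\leq0\}}f$ in $L^2(\gamma)$. Matching two parabolic cylinder functions at $0$ shows that, for $\mu>0$, it is the unique root in $(0,1)$ of
\begin{equation*}
 \frac{\Gamma(\frac{1-E}2)}{\Gamma(-\frac E2)}+\frac{\Gamma(\frac{1+\mu-E}2)}{\Gamma(\frac{\mu-E}2)}=0 .
\end{equation*}
For $\frac12\leq a\leq1$, put $I(a)=\sup_{\mu\geq0}\{E(\mu)-\mu(1-a)\}$. This is the Donsker--Varadhan rate \cite{DV} for an Ornstein--Uhlenbeck process to be positive during a fraction $a$ of the time.

\begin{thm}\label{thm:main}
The function $\kappa$ is finite, positive and continuous on $[0,1]$, and $\theta$ is finite and positive on $\R$. Let $d\to\infty$ and $1\leq k=k(d)\leq d$.
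\begin{enumerate}
\item[(i)] If $z\to-\infty$, then
\begin{equation*}
 p_{d,k}\sim\frac8{\pi^2}\,\kappa\Bigl(1-\frac{2k}d\Bigr)\,\frac{z^4}{2^d}\sum_{j<k}\binom dj .
\end{equation*}
\item[(ii)] If $z\to\zeta\in\R$, then $p_{d,k}\to\theta(\zeta)$.
\item[(iii)] If $z\to+\infty$, then $p_{d,k}\sim d\,I(k/d)$.
\end{enumerate}
\end{thm}

For $k=1$, part (i) gives $\lambda_1\sim8\pi^{-2}\kappa(1)\,d^32^{-d}$, so the upper bound of \cite{HR} has the correct order.

The quantity $dI(k/d)$ is the cost of keeping $k$ particles positive \emph{on average}. Our second theorem gives the extra cost of doing so \emph{at every instant}. Let $\psi>0$ be the normalized eigenfunction associated with $E(\mu)$, let $\nu=\psi^2\gamma$, and let $\rho=\psi(0)^2/\sqrt{2\pi}$ be the density of $\nu$ at $0$. The function $E$ is analytic and strictly concave, it increases from $0$ to $1$, and $E'(\mu)=\nu(\R_-)$. So each $a\in(\frac12,1)$ determines a unique $\mu>0$ with $\nu(\R_+)=a$, and this $\mu$ attains the supremum in $I(a)$.

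\begin{thm}\label{thm:second}
The limit
\begin{equation*}
 \alpha=-\lim_{T\to\infty}\frac1T\log\EE\exp\Bigl(-\int_0^T\bigl(W_t-\min_{[0,T]}W\bigr)\,dt\Bigr)
\end{equation*}
exists in $(0,\infty)$. We have $p_{d,k}\geq dI(k/d)$ whenever $d/2<k\leq d$. If $z\to+\infty$ and $d-k\to\infty$, then
\begin{equation*}
 p_{d,k}=d\,I(k/d)+(\alpha+o(1))\Bigl(\frac{2\rho\mu^2}{\sqrt\pi}\,d\Bigr)^{2/5},
\end{equation*}
where $\mu$ and $\rho$ correspond to $a=k/d$.
\end{thm}

Here is the reason for the power $\frac25$. In a short time $t$, the number of positive particles fluctuates by about $d^{1/2}t^{1/4}$. Keeping it within this distance above $k$ costs $1/t$ per unit time, while the surplus of particles costs $d^{1/2}t^{1/4}$. The two balance at $1/t=d^{2/5}$. For ordinary Brownian motion, the analogous balance leads to the Airy function and to the diffusion of Ferrari and Spohn \cite{FS}.

\begin{cor}\label{cor:tails}
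As $\zeta\to-\infty$, we have $\theta(\zeta)\sim8\pi^{-2}\kappa(0)\,\zeta^4\Phi(\zeta)$. As $\zeta\to+\infty$,
\begin{equation*}
 \theta(\zeta)=\frac{\zeta^2}{4\log2}+(\alpha+o(1))\Bigl(\frac{\sqrt2}{\pi\log^22}\Bigr)^{2/5}\zeta^{4/5}.
\end{equation*}
\end{cor}

We turn to the cap approximation itself. For cones whose volume fraction tends to $1-\Phi(\zeta)$, it predicts that the exponent tends to $\theta_0(\zeta)$, the smallest positive $p$ for which the parabolic cylinder function $D_p$ vanishes at $\zeta$ \cite{BKcone}. This is the lowest Dirichlet eigenvalue of $-f''+xf'$ on $(\zeta,\infty)$, and so equals $\theta_r(\zeta)$ for $r(t)=e^{-|t|}$. On the basis of simulations, the prediction was asserted to be exact for two families of cones:
\begin{equation*}
 \mathcal R_{d,k}=\bigl\{x:\#\{i:x_i\geq x_1\}\leq k\bigr\},\qquad
 \mathcal M_{d,m}=\{x:\inv(x)\leq m\},
\end{equation*}
where $\inv(x)=\#\{i<j:x_i\geq x_j\}$. See \cite[Eq.~(30)]{BK} for the first, \cite[Eq.~(28)]{BN} for the second, and the survey \cite{BKsurvey} for both.

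\begin{thm}\label{thm:caps}
Let $\zeta\in\R$ and $d\to\infty$.
\begin{enumerate}
\item[(i)] If $k/d\to1-\Phi(\zeta)$, then $p(\mathcal R_{d,k})\to\theta_0(\zeta)$.
\item[(ii)] If $m=\frac14d(d-1)-\frac16(\zeta+o(1))d^{3/2}$, then $p(\mathcal M_{d,m})\to\theta_r(\zeta)$ with $r(t)=\frac6\pi\arcsin(\frac12e^{-|t|})$, and
\begin{equation*}
 \theta_0(\zeta)<\theta_r(\zeta)\leq\tfrac{2\sqrt3}\pi\,\theta_0(\zeta).
\end{equation*}
\item[(iii)] We have $\theta(\zeta)>\theta_0(\zeta)$.
\end{enumerate}
\end{thm}

Thus the conjecture on inversions fails for every $\zeta$. The error is below $11\%$, which may explain why it was not seen numerically.

A common ingredient of Theorems~\ref{thm:main} and~\ref{thm:caps} is a dimension-free estimate, Lemma~\ref{lem:sandwich}. When $B(0)$ is a standard Gaussian vector, it reads
\begin{equation*}
 e^{-2p_{d,k}}(1+t)^{-p_{d,k}/2}\leq\PP(\tau_{d,k}>t)\leq(1+t)^{-p_{d,k}/2}.
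\end{equation*}
For this initial law, Theorem~\ref{thm:main} therefore gives an equivalent of $\log\PP(\tau_{d,k}>t)$ when $d,t\to\infty$ at arbitrary relative speeds. Such joint limits are the first problem listed in \cite{HR}.

Several tools come from earlier work. The Gaussian fluctuations of the quantiles of independent Brownian motions, with their arcsine covariance and local index $\frac14$, were established by Swanson \cite{Sw1,Sw2}. Lemma~\ref{lem:clt} is a version of this central limit theorem suited to conditioned particles. The proof of Theorem~\ref{thm:main}(i) follows Berman's sojourn method \cite{Be}. In the proof of Theorem~\ref{thm:second}, the lower bound freezes the initial positions and the upper bound averages over them. The two resulting Gaussian processes are related by the decomposition of Lei and Nualart \cite{LN}, and we show by an entropy argument that they give the same constant.

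Some questions remain. We do not obtain the second term of $p_{d,k}$ when $d-k$ stays bounded. We know no closed form for $\kappa$, $\theta$ or $\alpha$. Finally, the joint limit in $d$ and $t$ from a deterministic starting point is not treated here.

\section{Proofs of Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:caps}}

Throughout, $c$ and $C$ are positive constants independent of $d$ and $k$, which may depend on a fixed time horizon. We write $u\asymp v$ for $cv\leq u\leq Cv$, and $\gamma_d=\gamma^{\otimes d}$. With $B(0)=0$, let
\begin{equation*}
 X(t)=e^{-t}B(e^{2t}),\qquad t\in\R .
\end{equation*}
This is the stationary Ornstein--Uhlenbeck process with generator $\Delta-x\cdot\nabla$.

\subsection{Two preliminary lemmas}
Both lemmas are proved in Section~\ref{sec:prooflem}.

\begin{lem}\label{lem:sandwich}
For every connected open Lipschitz cone $\cC\subset\R^d$ and every $T\geq0$,
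\begin{equation*}
 e^{-(T+2)p(\cC)}\leq\PP\bigl(X(t)\in\cC\text{ for all }t\in[0,T]\bigr)\leq e^{-Tp(\cC)}.
\end{equation*}
\end{lem}

For processes on a compact interval, $S_d\Rightarrow S$ will mean that $S_d$ is at uniform distance $o(1)$, in probability, from continuous processes converging in law to $S$. By Skorokhod's theorem, one can then couple $S_d$ and $S$ so that $\|S_d-S\|_\infty\to0$ in probability.

\begin{lem}\label{lem:clt}
Fix a compact interval $J_0$, a point $t_0\in J_0$ and $M>0$. Let $h\geq1$, and let $Y_1,\ldots,Y_d$ be independent continuous processes such that
\begin{equation}\label{eq:hyp}
 \sum_i\PP(Y_i\text{ has a zero in }J)\leq Mh^2|J|^{1/4}
\end{equation}
for all closed intervals $J\subset J_0$. Put $S(t)=h^{-1}\sum_i\bigl(\one_{\{Y_i(t)>0\}}-\PP(Y_i(t)>0)\bigr)$.
\begin{enumerate}
\item[(a)] For every $u>0$, $\EE\exp(u\sup_{J_0}|S-S(t_0)|)\leq C(u,M,J_0)$.
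\item[(b)] Suppose that, along a sequence of such systems, $h\to\infty$ and the covariance of $S$ converges on a dense set of times to that of a continuous centered Gaussian process $G$. Then $S\Rightarrow G$. The same holds with $S-S(t_0)$ in place of $S$.
\end{enumerate}
\end{lem}

To check \eqref{eq:hyp}, we use the following estimates. Let $Y(0)=x$ and
\begin{equation}\label{eq:sde}
 dY=\sqrt2\,dB_1+(f(Y)-\delta Y)\,dt,\qquad 0<\delta\leq1,\quad\|f\|_\infty\leq1 .
\end{equation}
For fixed $T$, all $t\leq T$ and all closed intervals $J\subset[1,T]$,
\begin{equation}\label{eq:zeros}
\begin{aligned}
 \PP_x(Y\text{ has a zero in }[0,t])&\leq Ce^{-cx^2/t},\\
 \PP_x(Y\text{ has a zero in }J)&\leq C|J|^{1/4}e^{-cx^2}.
\end{aligned}
\end{equation}
Indeed, if $f=0$, the zeros of $Y$ are those of a Brownian motion started at $x$ and run with the clock $(e^{2\delta t}-1)/\delta$. The reflection principle then gives \eqref{eq:zeros}, with $|J|^{1/2}$ in place of $|J|^{1/4}$. The general case follows from Girsanov's theorem and the Cauchy--Schwarz inequality. Girsanov's theorem also shows that, for fixed $x$, the law of $Y$ on $[0,T]$ tends in total variation to that of $x+\sqrt2B_1$ as $\delta+\|f\|_\infty\to0$. Integrating the first bound in \eqref{eq:zeros} and using stationarity gives
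\begin{equation}\label{eq:statzeros}
 \PP(X_1\text{ has a zero in }J)\leq C|J|^{1/2}\quad\text{for every interval }J.
\end{equation}

\subsection{The three limits}
Suppose that, for a sequence of cones $\cC_d$ and every $T>0$,
\begin{equation}\label{eq:finiteT}
 \PP(X\in\cC_d\text{ on }[0,T])\longrightarrow P(T):=\PP(G>\zeta\text{ on }[0,T]),
\end{equation}
where $G$ is as in \eqref{eq:theta}, with $r\geq0$ and $r(0)=1$. Then $P(T)<1$. Also $P(T)>0$, by continuity for small $T$ and then by Slepian's inequality \cite{Sl} for all $T$. Lemma~\ref{lem:sandwich} gives
\begin{equation*}
 \frac{-\log P(T)}{T+2}\leq\liminf_dp(\cC_d)\leq\limsup_dp(\cC_d)\leq\frac{-\log P(T)}T .
\end{equation*}
Hence the limit \eqref{eq:theta} exists in $(0,\infty)$, and $p(\cC_d)\to\theta_r(\zeta)$. The law of $\min_{[0,T]}G$ has no atom \cite{Yl}. So \eqref{eq:finiteT} will follow once the statistic that defines $\cC_d$ is shown to converge in the sense of $\Rightarrow$.

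\emph{Positive particles.} By \eqref{eq:statzeros}, Lemma~\ref{lem:clt} applies to $X_1,\ldots,X_d$ with $h=\sqrt d/2$. The process $S=(2N(X)-d)/\sqrt d$ has covariance $\frac2\pi\arcsin e^{-|t|}$, and $X(t)\in\cC_{d,k}$ if and only if $S(t)\geq z$. This proves Theorem~\ref{thm:main}(ii).

\emph{Rank.} Almost surely, the empirical law of the paths $X_1,\ldots,X_d$ converges weakly on $C[0,T]$. Its marginal at time $t_d$ therefore tends to $\gamma$, for every convergent sequence $(t_d)$. Since $\Phi$ is continuous, it follows that
\begin{equation*}
 d^{-1}\#\{i:X_i(t)\geq X_1(t)\}\longrightarrow1-\Phi(X_1(t))
\end{equation*}
uniformly on $[0,T]$. This gives \eqref{eq:finiteT} with $G=X_1$, and proves Theorem~\ref{thm:caps}(i).

\emph{Inversions.} Write $\one_{\{x\geq y\}}=\frac12+\Phi(x)-\Phi(y)+\chi(x,y)$. The kernel $\chi$ is bounded and has zero $\gamma$-mean in each variable. Then
\begin{equation*}
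 \inv(X(t))-\tfrac14d(d-1)=\sum_i(d+1-2i)\Phi(X_i(t))+R(t),
\end{equation*}
with $R(t)=\sum_{i<j}\chi(X_i(t),X_j(t))$. After multiplication by $-6d^{-3/2}$, the first sum converges in law on $C[0,T]$ to the centered Gaussian process with covariance
\begin{equation*}
 12\Cov\bigl(\Phi(X_1(0)),\Phi(X_1(t))\bigr)=\tfrac6\pi\arcsin(\tfrac12e^{-|t|}).
\end{equation*}
This follows from Lindeberg's theorem and Kolmogorov's criterion, the fourth moment of an increment being at most $C|t-s|^2$.

Divide $[0,T]$ into $\lceil d^{3/2}\rceil$ equal cells. In the expansion of $\EE R(t)^4$, a term vanishes unless each of its indices occurs at least twice. So $\EE R(t)^4\leq Cd^4$, and the probability that $|R|>\eps d^{3/2}$ at some endpoint of a cell is $O(\eps^{-4}d^{-1/2})$. The oscillation of $\inv(X)$ on a cell is at most the number $U$ of pairs that meet in it. By \eqref{eq:statzeros}, each pair does so with probability at most $Cd^{-3/4}$. Following Hoeffding \cite{Ho}, we write $\lfloor d/2\rfloor U/\binom d2$ as an average, over the maximal matchings of the particles, of binomial variables. By convexity, its exponential has mean at most $\exp(Cd^{1/4})$. Hence
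\begin{equation*}
 \PP(U>\eps d^{3/2})\leq\exp(Cd^{1/4}-c\eps d^{1/2}).
\end{equation*}
A union bound over the cells proves the convergence in Theorem~\ref{thm:caps}(ii).

\subsection{Comparison with spherical caps}
Both arcsine covariances have the form $r(t)=\sum_{n\text{ odd}}c_ne^{-n|t|}$, with $c_n>0$ and $\sum c_n=1$. Hence
\begin{equation*}
 r(t)\leq c_1e^{-|t|}+(1-c_1)e^{-3|t|}.
\end{equation*}
The right side is the covariance of $\sqrt{c_1}X_1(t)+\sqrt{1-c_1}X_2(3t)$. By Slepian's inequality and the spectral theorem,
\begin{equation*}
 \theta_r(\zeta)\geq\min\int(u_x^2+3u_y^2)\,d\gamma_2 ,
\end{equation*}
where $u\in H^1(\gamma_2)$ has unit $L^2$ norm and vanishes outside the half-plane $\{\sqrt{c_1}x+\sqrt{1-c_1}y>\zeta\}$. The minimum is attained, since $H^1(\gamma_2)$ embeds compactly in $L^2(\gamma_2)$. For a minimizer, rotation invariance gives $\int|\nabla u|^2d\gamma_2\geq\theta_0(\zeta)$. Moreover $u_y\not\equiv0$, because every vertical line leaves the half-plane. Thus $\theta_r(\zeta)>\theta_0(\zeta)$ for both covariances.

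For inversions, $\sum nc_n=-r'(0+)=2\sqrt3/\pi$. Jensen's inequality gives $r(t)\geq e^{-2\sqrt3|t|/\pi}$, and Slepian's inequality yields the upper bound. This completes the proof of Theorem~\ref{thm:caps}.

\subsection{Proofs of Lemmas~\ref{lem:sandwich} and~\ref{lem:clt}}\label{sec:prooflem}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Let $p=p(\cC)$. Let $u$ be the positive harmonic function in $\cC$ that is homogeneous of degree $p$ and vanishes on $\partial\cC$. Extend it by zero and normalize it in $L^2(\gamma_d)$. Since $-\Delta u+x\cdot\nabla u=pu$ in $\cC$, it is the ground state of $X$ killed outside $\cC$. By the spectral theorem, the survival probability lies between $e^{-pT}(\int u\,d\gamma_d)^2$ and $e^{-pT}$. The logarithmic Sobolev inequality \cite{Gr} gives $\int u^2\log u\,d\gamma_d\leq\int|\nabla u|^2d\gamma_d=p$. By Jensen's inequality for the probability measure $u^2\gamma_d$,
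\begin{equation*}
 \int u\,d\gamma_d\geq\exp\Bigl(-\int u^2\log u\,d\gamma_d\Bigr)\geq e^{-p}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
We may take $J_0=[0,1]$. Put $\sigma_l=2^{-l/8}$, and let $L$ be the first $l\geq0$ with $h\sigma_l\leq1$. Then $h\sigma_l\geq\frac12$ for $l\leq L$. For $l<L$, let $\Delta_l$ be the largest absolute increment of $S$ over a dyadic interval of length $2^{-l}$. Let $\Delta_L$ be the largest oscillation of $S$ on a dyadic interval of length $2^{-L}$.

An increment of generation $l$, divided by $\sigma_l$, is a sum of independent centered variables bounded by $4$, with total variance at most $M$. An oscillation of generation $L$ is at most $2\sigma_L(U+M)$, where $U$ counts the $Y_i$ that vanish in the interval. This $U$ is a sum of independent Bernoulli variables, with $\EE U\leq M$. Consequently
\begin{equation*}
 \EE\exp(u\Delta_l/\sigma_l)\leq2^lC(u,M)\qquad(u>0,\ l\leq L).
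\end{equation*}
Dyadic chaining gives, for $m\leq L$,
\begin{equation*}
 \sup_{|t-s|\leq2^{-m}}|S(t)-S(s)|\leq4\sum_{l=m}^L\Delta_l .
\end{equation*}
Part (a) follows by taking $m=0$ and applying H\"older's inequality with weights proportional to $\sigma_l$. We also get $\EE\Delta_l\leq C(l+1)\sigma_l$. If $h\to\infty$, the linear interpolations of $S$ at generation $L$ are therefore asymptotically equicontinuous, and at uniform distance $o(1)$ from $S$. The summands of $S$ are $O(1/h)$, so Lindeberg's theorem completes the proof of (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(i)}

In this section we set
\begin{equation*}
 n=k-1,\qquad b=1-\frac{2n}d,\qquad t_*=\frac{\pi^2}{8b^4d^2},\qquad N_t=N(X(t_*t)).
\end{equation*}
Then $b\sqrt d\sim|z|\to\infty$ and $t_*\to0$. Let $m_l=2^{-d}\binom dl$ and $v_d=\sum_{l\leq n}m_l$. We shall prove that, if $b\to\beta\in[0,1]$, then
\begin{equation}\label{eq:goal}
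 0<\kappa(\beta)<\infty\qquad\text{and}\qquad p_{d,k}\,t_*/v_d\to\kappa(\beta).
\end{equation}
Every $\beta\in[0,1]$ is the limit of an admissible sequence. A diagonal argument applied to \eqref{eq:goal} therefore shows that $\kappa$ is continuous, and the theorem follows by extracting subsequences.

For $1\leq l\leq n$, we have $m_{l-1}/m_l=l/(d-l+1)\leq\frac{1-b}{1+b}\leq e^{-2b}$. Hence
\begin{equation}\label{eq:over}
 \PP(N_0\leq n-j\mid N_0\leq n)\leq e^{-2bj}\qquad(j\geq0).
\end{equation}
The same ratios give the limit law of $n-N_0$ conditionally on $N_0\leq n$. If $\beta>0$, it converges to $G_\beta$. If $\beta=0$, then $m_{n-j}/m_n=e^{-2bj+o(1)}$ for $j=O(1/b)$, because $b^2d\to\infty$. In that case $2b(n-N_0)$ converges to $\mathbf e$, and $m_n\sim2bv_d$.

Given $N_0=l$, exchangeability allows us to take the particles independent, with $l$ of them conditioned to be positive at time $0$ and the others to be negative. Under either conditioning, by symmetry, a particle has different signs at times $s$ and $t$ with probability $q(t-s)$, where
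\begin{equation*}
 q(t)=\tfrac1\pi\arccos e^{-|t|}.
\end{equation*}
Note that $b^2d\,q(t_*t)\to\frac12|t|^{1/2}$ locally uniformly. For an interval $J$, put $\cL(J)=|\{t\in J:N_t\leq n\}|$.

\begin{step}\label{st:local}
Fix $T$. Conditionally on $N_0\leq n$, the variable $\cL([-T,T])$ converges in law to the part of $\cL_\beta$ that comes from $[-T,T]$.
\end{step}

\begin{proof}
Let $\beta>0$, and condition on $N_0=l$ with $n-l$ fixed. Consider the paths $X_i(t_*\cdot)/\sqrt{2t_*}$ on $[-T,T]$. The intensity of their positions at time $0$ is bounded, and converges pointwise to \eqref{eq:intensity} with $b=\beta$. Given its position $x$, a path converges in total variation to a two-sided Brownian motion. By \eqref{eq:zeros}, it has a zero with probability at most $Ce^{-cx^2}$. So the intensity measure of the paths having a zero converges in total variation to a finite measure. Each particle contributes with probability $o(1)$. The point process of these paths thus converges in total variation to the corresponding Poisson process. It determines $N_t-N_0$, which therefore converges to $J_\beta$ in total variation.

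Let $\beta=0$. Condition on $N_0=l$, with $l$ arbitrary, and put $y=2b(l-n)$. By \eqref{eq:statzeros}, Lemma~\ref{lem:clt} applies with $h=1/(2b)$, uniformly in $l$. The mean of $N_t-l$ is $(d-2l)q(t_*t)$, so that
\begin{equation}\label{eq:decomp}
 2b(N_t-n)=y+S(t)+(2b^2d-2y)\,q(t_*t),\qquad S(0)=0 .
\end{equation}
The variance of $S(t)-S(s)$ equals
\begin{equation*}
 4b^2d\,\bigl[q(t_*(t-s))-(q(t_*t)-q(t_*s))^2\bigr],
\end{equation*}
which tends to $2|t-s|^{1/2}$. If $y\to y_0$, we obtain
\begin{equation}\label{eq:localG}
 2b(N_t-n)\Rightarrow y_0+\widetilde W_t,\qquad\text{where }\widetilde W_t=\sqrt2\,W_t+|t|^{1/2}.
\end{equation}
The zero set of the limit is almost surely Lebesgue-null, so the sojourn times converge.

In both cases, we conclude by averaging over $N_0$.
\end{proof}

\begin{step}\label{st:tail}
We have $\EE\cL_\beta<\infty$. Fix $T_0$, and let $J_d\subset[-T_0/t_*,T_0/t_*]$ be intervals whose endpoints tend to $-\infty$ and $+\infty$. Conditionally on $N_0\leq n$, the variable $\cL(J_d)$ converges in law to $\cL_\beta$.
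\end{step}

\begin{proof}
Put $q=q(t_*t)$ and $j=bdq/2$. Given $N_0=l\leq n$, the variable $N_t-l$ is a sum of independent terms bounded by $1$. Its mean is at least $2j$ and its variance is at most $dq$. If $N_t\leq n$, then $N_0\leq n-j$ or $N_t-N_0\leq j$. By \eqref{eq:over} and Bernstein's inequality,
\begin{equation*}
 \PP(N_t\leq n\mid N_0\leq n)\leq2e^{-cb^2dq}\leq2e^{-c(T_0)|t|^{1/2}}\qquad(|t|\leq T_0/t_*).
\end{equation*}
This bound is integrable in $t$, so both claims follow from Step~\ref{st:local}.
\end{proof}

The next step rules out very short visits.

\begin{step}\label{st:short}
The quantity
\begin{equation*}
 \eta(\eps)=\limsup_d\,v_d^{-1}\,\PP\Bigl(\min_{t\in[0,1]}N_t\leq n,\ \cL([0,1])\leq\eps\Bigr)
\end{equation*}
is finite and tends to $0$ with $\eps$.
\end{step}

\begin{proof}
Let $\beta>0$. The number of particles having a zero in $[0,t_*]$ is binomial with bounded mean. It equals $j$ with probability at most $C^j/j!$. Given this event, the $j$ rescaled paths are independent. Their common law tends in total variation to the law $\mathsf Q$ of Brownian motion started from Lebesgue measure and conditioned to vanish in $[0,1]$. The other particles have constant signs, which are fair, independent, and independent of these paths.

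The event under study requires two things. First, at most $n$ of the other particles are positive, which has probability at most $2^jv_d$. Second, the number of positive paths among the $j$ spends a time at most $\eps$ at its minimum. Call this second event $\Omega_{j,\eps}$. Then
\begin{equation*}
 \eta(\eps)\leq\sum_{j\geq0}\frac{(2C)^j}{j!}\,\mathsf Q^{\otimes j}(\Omega_{j,\eps}).
\end{equation*}
Under $\mathsf Q^{\otimes j}$, two paths never vanish together, and each path takes negative values arbitrarily close to each of its zeros. So the time spent at the minimum is almost surely positive. Dominated convergence gives the claim.

Let $\beta=0$. We decompose according to $N_0=l$, with $y=2b(l-n)$. For large $d$, the ratios of binomial coefficients give
\begin{equation*}
 m_l/v_d\leq Cb\,e^{y}\quad(y\leq0),\qquad m_l/v_d\leq Cb\,e^{2y}\quad(y\geq0).
\end{equation*}
If $y>0$ and $\min_{[0,1]}N_t\leq n$, then \eqref{eq:decomp} forces $\sup_{[0,1]}|S|\geq y/2$, since $q(t_*)\leq\frac14$. By Lemma~\ref{lem:clt}(a), this has probability at most $Ce^{-3y}$. So the values $|y|>R$ contribute at most $Ce^{-R}$.

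The set of continuous $f$ on $[0,1]$ with $\min f\leq0$ and $|\{f<0\}|\leq\eps$ is closed. By \eqref{eq:localG} and the reverse Fatou lemma,
\begin{equation*}
 \eta(\eps)\leq Ce^{-R}+Ce^{2R}\int_{-R}^R\PP\bigl(y+\min\widetilde W\leq0,\ |\{y+\widetilde W<0\}|\leq\eps\bigr)\,dy ,
\end{equation*}
where $\widetilde W$ is restricted to $[0,1]$. As $\eps\to0$, the integrand decreases to $\PP(\min\widetilde W=-y)$, which vanishes for almost every $y$. We then let $R\to\infty$.
\end{proof}

\begin{step}
Conclusion.
\end{step}

\begin{proof}
Fix $T_0>0$. Let $J=[0,T_0/t_*]$, $\cL=\cL(J)$ and $P_d=\PP(\min_JN_t\leq n)$. Cover $J$ by $\lceil|J|\rceil$ subintervals of length one. By Step~\ref{st:short},
\begin{equation*}
 0\leq P_d-\EE\frac{\cL}{\cL\vee\eps}\leq\PP\bigl(\min_JN_t\leq n,\ \cL\leq\eps\bigr)\leq(\eta(\eps)+o(1))\,v_d|J| .
\end{equation*}
By stationarity, Step~\ref{st:tail} and dominated convergence,
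\begin{equation*}
 \EE\frac{\cL}{\cL\vee\eps}=v_d\int_J\EE\Bigl[\frac1{\cL(J-s)\vee\eps}\Bigm|N_0\leq n\Bigr]ds\sim v_d|J|\;\EE\frac1{\cL_\beta\vee\eps}.
\end{equation*}
Taking one value of $\eps$ shows that $P_d/(v_d|J|)$ is bounded. Letting $\eps\to0$ shows that it converges to $\kappa(\beta)$, which is therefore finite. Also $\kappa(\beta)\geq1/\EE\cL_\beta>0$. Since $v_d\leq e^{-b^2d/2}$, we have $P_d\to0$. Lemma~\ref{lem:sandwich} now gives
\begin{equation*}
 T_0\,p_{d,k}\leq(1+o(1))\,\kappa(\beta)\,T_0v_d/t_*\leq(T_0+2)\,p_{d,k}.
\end{equation*}
As $T_0$ is arbitrary, \eqref{eq:goal} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:second}}
\setcounter{step}{0}

\subsection{Two preliminary lemmas}
The first lemma concerns a single particle, and is proved in Section~\ref{sec:one}. We write $w=\psi'/\psi$, $a=\nu(\R_+)$ and $\cE(f)=\int f'^2\,d\nu$.

\begin{lem}\label{lem:one}
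The following hold uniformly in $\mu>0$.
\begin{enumerate}
\item[(a)] $0<w\leq\sqrt\mu$.
\item[(b)] $\mu(1-a)\leq1$ and $1-a\asymp\rho/\sqrt{1+\mu}$.
\item[(c)] If $f\in H^1(\nu)$ and $\nu(f)=0$, then $\nu(f^2)\leq C\cE(f)$ and
\begin{equation*}
 f(x)^2\,\frac{d\nu}{dx}(x)\leq C\bigl((1+\mu)^{-1/2}+|x|\bigr)\cE(f)\qquad(x\in\R).
\end{equation*}
\end{enumerate}
Moreover, as $\mu\to0$,
\begin{equation}\label{eq:smallmu}
 2a-1=\mu\log2+O(\mu^2),\qquad I(a)=\tfrac14\mu^2\log2+O(\mu^3).
\end{equation}
\end{lem}

The second lemma compares two Gaussian problems. For an interval $J$, put
\begin{equation*}
 F_J(f)=\exp\Bigl(-\int_Jf\Bigr)\one_{\{f\geq0\text{ on }J\}},\qquad F_T=F_{[0,T]}.
\end{equation*}
Let $\xi$ be a white noise on $\R_+\times\R$, with time filtration $(\mathcal F_s)$. Let $V$ be the continuous version of
\begin{equation*}
 V_t=\pi^{1/4}\int_0^t\!\!\int_\R\frac{e^{-y^2/(4(t-r))}}{\sqrt{4\pi(t-r)}}\,\xi(dr,dy).
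\end{equation*}
Its covariance is $\frac12(\sqrt{t+s}-\sqrt{|t-s|})$. Splitting the integral at time $s$ gives
\begin{equation}\label{eq:split}
 V_{s+t}=V^{(s)}_t+R^{(s)}_t\qquad(t\geq0).
\end{equation}
Here $V^{(s)}$ is a copy of $V$ independent of $\mathcal F_s$, and $R^{(s)}$ is $\mathcal F_s$-measurable. Both are continuous in $t$ and linear in $\xi$. Define
\begin{equation*}
 A(T)=\sup_{g\in C[0,T]}\EE F_T(V+g),\qquad Z(T)=\int_\R\EE F_T(y+W)\,dy .
\end{equation*}
Since $\int_0^TV$ is a nondegenerate Gaussian variable, $A(T)<1$. Integration in $y$ gives
\begin{equation}\label{eq:Z}
 Z(T)=\frac1T\,\EE\exp\Bigl(-\int_0^T(W_t-\min_{[0,T]}W)\,dt\Bigr)>0 .
\end{equation}

\begin{lem}\label{lem:gauss}
We have
\begin{equation*}
 \limsup_{T\to\infty}\frac{-\log Z(T)}T\leq\alpha_0:=\limsup_{T\to\infty}\frac{-\log A(T)}T .
\end{equation*}
\end{lem}

The proof is given in Section~\ref{sec:gauss}.

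\subsection{Removing the leading term}
Let $d/2<k<d$ and $a=k/d$, and put $\nu_d=\nu^{\otimes d}$. Write a compactly supported Lipschitz function on $\cC_{d,k}$ as $u(x)=v(x)\prod_i\psi(x_i)$. The equation for $\psi$ and an integration by parts give
\begin{equation*}
 \int\bigl(|\nabla u|^2+\mu(d-N)u^2\bigr)d\gamma_d=dE(\mu)\int u^2d\gamma_d+\int|\nabla v|^2d\nu_d .
\end{equation*}
As seen in the proof of Lemma~\ref{lem:sandwich}, $p_{d,k}$ is the infimum of $\int|\nabla u|^2d\gamma_d/\int u^2d\gamma_d$. Since $dI(a)=dE(\mu)-\mu(d-k)$, we obtain the exact formula
\begin{equation}\label{eq:Lambda}
 p_{d,k}=dI(a)+\Lambda,\qquad\Lambda=\min_v\int\bigl(|\nabla v|^2+\mu(N-k)v^2\bigr)d\nu_d ,
\end{equation}
where $v\in H^1_0(\cC_{d,k},\nu_d)$ has unit $L^2$ norm. Both terms of the integrand are nonnegative, so $p_{d,k}\geq dI(k/d)$. For $k=d$ this is an equality, because $I(1)=1$. From now on, $v\geq0$ denotes the minimizer.

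Assume that $z\to+\infty$ and $d-k\to\infty$. In this section, the scales of time, length and number of particles are
\begin{equation*}
 t_*=\Bigl(\frac{2\rho\mu^2d}{\sqrt\pi}\Bigr)^{-2/5},\qquad\ell=\sqrt{t_*},\qquad h=\frac1{\mu t_*}.
\end{equation*}
They satisfy $h^2=2d\rho\ell/\sqrt\pi$. We must prove that $\Lambda t_*\to\alpha$.

Lemma~\ref{lem:one}(b) gives $h^{5/2}=2d\rho/\sqrt{\pi\mu}\asymp(d-k)\sqrt{1+1/\mu}$. If $\mu\geq1$, then $h\asymp(d-k)^{2/5}$. If $\mu\leq1$, then $d-k\asymp d$, and $\mu\asymp z/\sqrt d$ by \eqref{eq:smallmu}. In that case $h\asymp d^{1/2}z^{-1/5}$ and $t_*\asymp z^{-4/5}$. We also have $1/t_*=\mu h\leq dh/(d-k)$. In all cases,
\begin{equation}\label{eq:scales}
 h\to\infty,\qquad h^2=o(d-k),\qquad(1+\mu)t_*\to0,\qquad1/t_*=o(d).
\end{equation}

Consider $d$ independent diffusions with generator $f''+(2w-x)f'$, which is reversible for $\nu$. Let $\ell Y_i(t)$ be the position of the $i$th one at time $t_*t$, and put
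\begin{equation*}
 S(t)=\frac{N(Y(t))-k}h .
\end{equation*}
Let $(Q_T)$ be the symmetric semigroup of the form in \eqref{eq:Lambda}, with time measured in units of $t_*$. Since $\mu t_*h=1$, the Feynman--Kac formula reads
\begin{equation}\label{eq:FK}
 Q_T1(x)=\EE[F_T(S)\mid\ell Y(0)=x],\qquad Q_Tv=e^{-\Lambda t_*T}v .
\end{equation}

Each $Y_i$ solves \eqref{eq:sde} with $\delta=t_*\to0$ and $f=2\ell w(\ell\,\cdot)$, and $\|f\|_\infty\leq2\sqrt{\mu t_*}\to0$. In the stationary regime, denoted by $\PP_\nu$, the density of $Y_1(0)$ is $\rho\ell$ times a function that tends pointwise to $1$. For large $d$ this function is at most $e^{|x|/2}$, by Lemma~\ref{lem:one}(a). So if $\phi_d\to\phi$ almost everywhere and $|\phi_d(x)|\leq Ce^{-|x|}$, then
\begin{equation}\label{eq:mean}
 \frac d{h^2}\,\EE_\nu\,\phi_d(Y_1(0))\longrightarrow\frac{\sqrt\pi}2\int\phi(x)\,dx .
\end{equation}

\subsection{The lower bound}
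We show that, for every $T>0$,
\begin{equation}\label{eq:lower}
 \liminf_d\Lambda t_*\geq\frac{-\log A(T)}{T+1}.
\end{equation}
After extracting a subsequence, we may assume that $\Lambda t_*$ is bounded. Let $\Pi=v^2\nu_d$. The first step shows that the ground state does not alter the density of particles near the origin.

\begin{step}\label{st:conc}
Let $\phi=\phi_d$ satisfy $|\phi(x)|\leq\omega(x):=e^{-|x|/\ell}$. Then
\begin{equation*}
 \Sigma=h^{-2}\sum_i\bigl(\phi(x_i)-\nu(\phi)\bigr)
\end{equation*}
tends to $0$ in $\Pi$-probability.
\end{step}

\begin{proof}
By \eqref{eq:mean}, $\nu(\omega)\leq Ch^2/d$. Let $f\in H^1(\nu)$ and $f_0=f-\nu(f)$. Since $\ell/\sqrt\mu=t_*\sqrt h$, Lemma~\ref{lem:one}(c) gives $\nu(\omega f_0^2)\leq Ct_*\sqrt h\,\cE(f)$. Now
\begin{equation*}
 \int(\phi-\nu(\phi))f^2\,d\nu=\int\phi\,\bigl(2\nu(f)f_0+f_0^2-\nu(f_0^2)\bigr)\,d\nu .
\end{equation*}
For $0<\eps<1$, the absolute value of this is at most
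\begin{equation*}
 C\eps\,\frac{h^2}d\,\nu(f^2)+\frac C\eps\Bigl(t_*\sqrt h+\frac{h^2}d\Bigr)\cE(f).
\end{equation*}
Apply this to $v$ as a function of $x_i$, integrate over the other variables, and sum over $i$. Recall that $\int|\nabla v|^2d\nu_d\leq\Lambda$. For any functions $g_i$ bounded by $1$, with $g_i$ independent of $x_i$, we get
\begin{equation}\label{eq:decouple}
 h^{-2}\sum_i\Bigl|\int\bigl(\phi(x_i)-\nu(\phi)\bigr)g_i\,d\Pi\Bigr|\leq C\eps+\frac C\eps\Bigl(\frac{t_*}{h^{3/2}}+\frac1d\Bigr)\Lambda .
\end{equation}
By \eqref{eq:scales}, the left side therefore tends to $0$. Taking $\phi=\omega$ and $g_i=1$ shows that $\int\sum_i\omega(x_i)\,d\Pi=O(h^2)$.

Now take $g_i=\tanh\Sigma_i$, where $\Sigma_i$ is $\Sigma$ with its $i$th term removed. Then $|\tanh\Sigma-g_i|\leq2h^{-2}$, and \eqref{eq:decouple} gives
\begin{equation*}
 \int\Sigma\tanh\Sigma\,d\Pi\leq o(1)+2h^{-4}\int\sum_i\bigl(\omega(x_i)+\nu(\omega)\bigr)d\Pi=o(1).\qedhere
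\end{equation*}
\end{proof}

\begin{step}\label{st:quenched}
There are sets $\mathcal G_d\subset\R^d$ with $\Pi(\mathcal G_d)\to1$ such that, for any deterministic initial conditions $\ell Y(0)\in\mathcal G_d$, we have $S-\EE S\Rightarrow V$ on $[1,T+1]$.
\end{step}

\begin{proof}
For $s,t\in[1,T+1]$, let $\phi_{s,t}(y)$ be the covariance of $\one_{\{Y_1(s)>0\}}$ and $\one_{\{Y_1(t)>0\}}$ given $Y_1(0)=y$. By \eqref{eq:zeros}, it is bounded by $Ce^{-|y|}$. It converges to the same covariance for $y+\sqrt2B_1$. For real numbers $u$ and $u'$, we have $\int(\one_{\{y+u>0\}}-\one_{\{y+u'>0\}})^2dy=|u-u'|$. The integral in $y$ of the limiting covariance is thus
\begin{equation*}
 \frac{\sqrt2}2\bigl(\EE|B_1(t)-B_2(s)|-\EE|B_1(t)-B_1(s)|\bigr)=\frac{\sqrt{t+s}-\sqrt{|t-s|}}{\sqrt\pi}.
\end{equation*}
By Step~\ref{st:conc} and \eqref{eq:mean}, in $\Pi$-probability,
\begin{equation*}
 h^{-2}\sum_i\phi_{s,t}(x_i/\ell)\to\EE V_sV_t,\qquad h^{-2}\sum_ie^{-|x_i|/\ell}\to\sqrt\pi .
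\end{equation*}
A diagonal argument provides sets $\mathcal G_d$, with $\Pi(\mathcal G_d)\to1$, on which each of these convergences is uniform, for rational $s$ and $t$. The second convergence and \eqref{eq:zeros} give \eqref{eq:hyp}. The first identifies the covariance. Lemma~\ref{lem:clt}(b) applies.
\end{proof}

\begin{step}
Conclusion.
\end{step}

\begin{proof}
By \eqref{eq:FK}, the symmetry of $Q_{T+1}$ and the inequality $2v(x)v(y)\leq v(x)^2+v(y)^2$,
\begin{equation*}
 e^{-\Lambda t_*(T+1)}=\int v\,Q_{T+1}v\,d\nu_d\leq\int Q_{T+1}1\,d\Pi\leq\sup_{\mathcal G_d}Q_{T+1}1+o(1).
\end{equation*}
Take any sequence of initial conditions $x\in\mathcal G_d$. Let $J=[1,T+1]$ and $g=\EE S$, which is continuous on $J$. Fix $\eps>0$. For large $d$, Step~\ref{st:quenched} gives a coupling in which $|S-g-V|\leq\eps$ on $J$ with probability at least $1-\eps$. Hence
\begin{equation*}
 Q_{T+1}1(x)\leq\EE F_J(S)\leq e^{2\eps T}\,\EE F_J(V+g+\eps)+\eps\leq e^{2\eps T}A(T)+\eps .
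\end{equation*}
The last inequality follows from \eqref{eq:split} by conditioning on $\mathcal F_1$. This proves \eqref{eq:lower}.
\end{proof}

\subsection{The upper bound}
We show that, for every $T>1$,
\begin{equation}\label{eq:upper}
 \limsup_d\Lambda t_*\leq\frac{-\log Z(T)}{T-1}.
\end{equation}
Let $Z_d(T)=\int Q_T1\,d\nu_d=\EE_\nu F_T(S)$. By the spectral theorem,
\begin{equation}\label{eq:ratio}
 Z_d(T)\leq e^{-\Lambda t_*(T-1)}Z_d(1).
\end{equation}
Under $\nu_d$, the variable $N$ is binomial with mean $k$ and variance $\sigma^2=da(1-a)\asymp d-k$. By \eqref{eq:scales}, $h=o(\sigma)$. The local limit theorem gives $\nu_d(N=k+j)\leq(1+o(1))/(\sqrt{2\pi}\sigma)$ uniformly in $j$, with asymptotic equality for $j=O(h)$. By Jensen's inequality in time and stationarity,
\begin{equation}\label{eq:Zd1}
 Z_d(1)\leq\EE_\nu\bigl[e^{-S(0)};\,S(0)\geq0\bigr]\leq(1+o(1))\frac h{\sqrt{2\pi}\,\sigma}.
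\end{equation}

Condition on $N(Y(0))=k+j$, where $j=\lfloor yh\rfloor$ and $y>0$ is fixed. We claim that $S\Rightarrow y+W$ on $[0,T]$. As before, we may take the particles independent, with prescribed initial signs. The sum of their laws has density $1+O(h/(d-k))$ with respect to $d$ times the stationary law of one particle. By \eqref{eq:zeros}, \eqref{eq:mean} and stationarity,
\begin{gather*}
 d\,\PP_\nu(Y_1\text{ has a zero in }J)\leq Ch^2|J|^{1/2}\qquad(J\subset[0,T]),\\
 \frac d{h^2}\,\PP_\nu\bigl(Y_1(s)Y_1(t)<0\bigr)\to\frac{\sqrt\pi}2\,\EE\bigl|\sqrt2B_1(|t-s|)\bigr|=|t-s|^{1/2}.
\end{gather*}
The first bound gives \eqref{eq:hyp}. The increments of $\one_{\{Y_1>0\}}$ are centered under $\PP_\nu$, so the same bound shows that the conditional mean of $S(t)-S(0)$ is $O(h^2/(d-k))=o(1)$, uniformly in $t$. Each conditioned particle has a zero with probability $O(h^2/(d-k))=o(1)$. Squared means are therefore negligible in the variance of $S(t)-S(s)$, which tends to $|t-s|^{1/2}$. The claim follows from Lemma~\ref{lem:clt}(b).

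For almost every $y$, we have $\PP(\min_{[0,T]}W=-y)=0$. For such $y$, the conditional mean of $F_T(S)$ tends to $\EE F_T(y+W)$. By Fatou's lemma,
\begin{equation*}
 Z_d(T)\geq(Z(T)-o(1))\frac h{\sqrt{2\pi}\,\sigma}.
\end{equation*}
Together with \eqref{eq:ratio} and \eqref{eq:Zd1}, this proves \eqref{eq:upper}.

\subsection{Conclusion and consequences}
By \eqref{eq:lower} and \eqref{eq:upper} with $T=2$, all limit points of $\Lambda t_*$ lie in $(0,\infty)$. Letting $T\to\infty$ gives
\begin{equation*}
 \alpha_0\leq\liminf_d\Lambda t_*\leq\limsup_d\Lambda t_*\leq\liminf_{T\to\infty}\frac{-\log Z(T)}T .
\end{equation*}
By Lemma~\ref{lem:gauss}, these quantities are all equal, and the last one is a limit. By \eqref{eq:Z}, it is $\alpha$. This proves Theorem~\ref{thm:second}.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)}]
We argue along subsequences. If $d-k$ is bounded, then $dI(k/d)\leq p_{d,k}\leq p_{d,d}=d$. Moreover $I(k/d)\to1$, because $E(\mu)\to1$ as $\mu\to\infty$. If $d-k\to\infty$, it is enough to check that $1/t_*=o(dI(a))$. For $\mu\geq1$, this follows from $I(a)\geq c$ and \eqref{eq:scales}. For $\mu\leq1$, we have $dI(a)\asymp z^2$ by \eqref{eq:smallmu}, whereas $1/t_*\asymp z^{4/5}$.
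\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tails}]
Let $\zeta_j\to\pm\infty$. By Theorem~\ref{thm:main}(ii) and the central limit theorem, we can choose $d=d_j\geq\zeta_j^8$ and $k=k_j$ such that $|z-\zeta_j|\leq2/\sqrt d$,
\begin{equation*}
 |p_{d,k}-\theta(\zeta_j)|\leq\frac{\min(1,\theta(\zeta_j))}j\qquad\text{and}\qquad2^{-d}\sum_{i<k}\binom di\sim\Phi(\zeta_j).
\end{equation*}
If $\zeta_j\to-\infty$, apply Theorem~\ref{thm:main}(i). If $\zeta_j\to+\infty$, apply Theorem~\ref{thm:second}. In this case $\mu\to0$, so $\rho\to1/\sqrt{2\pi}$, and \eqref{eq:smallmu} gives $d\mu^2\sim\zeta_j^2/\log^22$ and $dI(k/d)=\zeta_j^2/(4\log2)+o(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}\label{sec:one}
Write $E=E(\mu)$, so that $0<E<\min(1,\mu)$, and let $\varphi$ be the density of $\gamma$.

(a) The function $\psi$ is a multiple of $e^{x^2/4}D_E(x)$ on $\R_+$ and of $e^{x^2/4}D_{E-\mu}(-x)$ on $\R_-$. Recall that $(e^{x^2/4}D_p)'=p\,e^{x^2/4}D_{p-1}$ and that $e^{x^2/4}D_p(x)\sim x^p$ at $+\infty$. So $w$ and $\psi'\varphi$ tend to $0$ at $\pm\infty$. The derivative $(\psi'\varphi)'=(\mu\one_{\{x\leq0\}}-E)\psi\varphi$ is positive for $x<0$ and negative for $x>0$. Hence $w>0$. Next,
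\begin{equation*}
 w'=xw-w^2+\mu\one_{\{x\leq0\}}-E .
\end{equation*}
At a critical point $x\neq0$, this gives $w''=w>0$. The maximum of $w$ is therefore at $0$, and $0\leq w'(0-)=\mu-E-w(0)^2$.

(b) We have $\mu(1-a)\leq\int(\psi'^2+\mu\one_{\{x\leq0\}}\psi^2)\,d\gamma=E\leq1$. By (a),
\begin{equation*}
 1-a\geq\rho\int_0^\infty e^{-2\sqrt\mu\,x-x^2/2}\,dx\geq\frac{c\rho}{\sqrt{1+\mu}}.
\end{equation*}
Multiplying the equation by $\psi$ and integrating over $\R_-$ gives $(\mu-E)(1-a)\leq\rho\,w(0)\leq\rho\sqrt\mu$. This is the reverse bound for $\mu\geq2$. For $\mu\leq2$, part (a) and $\nu(\R)=1$ give $\rho\geq c$, which suffices.

(c) The second eigenvalue $E_2(\mu)$ is nondecreasing, with $E_2(0)=1$ and $E_2'(0)=\frac12$. So
\begin{equation*}
 E_2(\mu)-E(\mu)\geq\min\{1-E(1),E_2(1)-1\}>0 .
\end{equation*}
This gap is the spectral gap of $\cE$ in $L^2(\nu)$, which proves the first inequality. Put $g=f\psi\sqrt\varphi$. Integration by parts gives
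\begin{equation*}
 \int\Bigl(g'^2+\bigl(\tfrac{x^2}4-\tfrac12+\mu\one_{\{x\leq0\}}\bigr)g^2\Bigr)dx=\cE(f)+E\,\nu(f^2).
\end{equation*}
It follows that $\int g'^2\,dx+(1+\mu)\int_{\R_-}g^2\,dx\leq C\cE(f)$. We conclude with the inequalities
\begin{equation*}
 g(0)^2\leq2\|g\|_{L^2(\R_-)}\|g'\|_2,\qquad g(x)^2\leq2g(0)^2+2|x|\,\|g'\|_2^2 .
\end{equation*}

Finally, by second-order perturbation theory, the coefficient of $-\mu^2$ in $E(\mu)$ is
\begin{equation*}
 \int_0^\infty\Cov(\one_{\{X_1(0)\leq0\}},\one_{\{X_1(t)\leq0\}})\,dt=\frac1{2\pi}\int_0^\infty\arcsin(e^{-t})\,dt=\frac{\log2}4 .
\end{equation*}
Since $E(0)=0$, $E'(0)=\frac12$ and $E'(\mu)=1-a$, this gives \eqref{eq:smallmu}.\qed

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{sec:gauss}
We may assume that $\alpha_0<\infty$. The main point is that constant shifts already achieve the rate $\alpha_0$: for every $L>0$,
\begin{equation}\label{eq:const}
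 \sup_{y\geq0}\EE F_L(V+y)\geq e^{-\alpha_0L}.
\end{equation}
We prove this in two steps, and pass from $V$ to $W$ in a third.

\medskip
In the first step, we center the noise. Let $T>L$, and choose $g_0$ with $\EE F_T(V+g_0)\geq A(T)/2$. Let $\QQ_0$ be the law of $\xi$ biased by $F_T(V+g_0)$. With $H$ denoting relative entropy,
\begin{equation*}
 H(\QQ_0\mid\PP)+\EE_{\QQ_0}\int_0^T(V+g_0)=-\log\EE F_T(V+g_0).
\end{equation*}
The density of $\QQ_0$ is bounded, so the mean of $\xi$ under $\QQ_0$ is a function $m\in L^2(\R_+\times\R)$. Let $\QQ$ be the law of $\xi-m$ under $\QQ_0$, and put $g=\EE_{\QQ_0}(V+g_0)$. The function $g$ is continuous and nonnegative. The Cameron--Martin formula gives $H(\QQ\mid\PP)=H(\QQ_0\mid\PP)-\frac12\|m\|_2^2$. Thus, under $\QQ$, the noise is centered, $V+g\geq0$ on $[0,T]$ almost surely, and
\begin{equation}\label{eq:budget}
 H(\QQ\mid\PP)+\int_0^Tg\leq\log2-\log A(T).
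\end{equation}

\medskip
In the second step, we average over blocks of length $L$. For $f\in C[0,L]$, put
\begin{equation*}
 \Psi(f)=\log\EE\Bigl[e^{-\int_0^LV};\ V+f\geq0\text{ on }[0,L]\Bigr].
\end{equation*}
This function is nondecreasing, bounded above and upper semicontinuous. It is also concave. Indeed, marginals of log-concave functions are log-concave \cite{Pr}, which gives concavity when the constraint is imposed at finitely many times, and $\Psi$ is a decreasing limit of such functions.

Let $H_s$ be the relative entropy of $\QQ$ with respect to $\PP$ on $\mathcal F_s$. Fix $s\in[0,T-L]$, and let $\mathsf K$ be the conditional law under $\QQ$ of $V^{(s)}|_{[0,L]}$ given $\mathcal F_s$. By \eqref{eq:split}, it is carried by the paths that satisfy $V^{(s)}+R^{(s)}+g(s+\cdot)\geq0$. The Gibbs variational inequality gives
\begin{equation*}
 H\bigl(\mathsf K\mid\mathrm{Law}(V|_{[0,L]})\bigr)+\EE_{\mathsf K}\int_0^LV^{(s)}\geq-\Psi\bigl(R^{(s)}+g(s+\cdot)\bigr).
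\end{equation*}
We take expectations under $\QQ$. By the chain rule for entropy, the first term has mean at most $H_{s+L}-H_s$. The processes $V^{(s)}$ and $R^{(s)}$ are centered under $\QQ$, and their uniform norms are integrable. Jensen's inequality therefore gives
\begin{equation*}
 H_{s+L}-H_s\geq-\Psi(g(s+\cdot)).
\end{equation*}
Now integrate over $s\in[0,T-L]$. The left side contributes at most $L\,H(\QQ\mid\PP)$. Since $g\geq0$, the average of the functions $g(s+\cdot)$ is bounded above by the constant $y=(T-L)^{-1}\int_0^Tg$. By concavity and monotonicity,
\begin{equation*}
 \Psi(y)\geq-\frac L{T-L}\,H(\QQ\mid\PP).
\end{equation*}
With \eqref{eq:budget}, this yields
\begin{equation*}
 \log\EE F_L(V+y)=\Psi(y)-yL\geq-\frac L{T-L}\bigl(\log2-\log A(T)\bigr).
\end{equation*}
Letting $T\to\infty$ proves \eqref{eq:const}.

\medskip
In the third step, we use the decomposition $W=V+U$ in law on $\R_+$ \cite{LN}. Here $U$ is a continuous centered Gaussian process, independent of $V$, with covariance
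\begin{equation*}
 \tfrac12\bigl(\sqrt t+\sqrt s-\sqrt{t+s}\bigr)=\frac1{4\sqrt\pi}\int_0^\infty(1-e^{-ut})(1-e^{-us})\,u^{-3/2}\,du .
\end{equation*}
It is self-similar of index $\frac14$, and $\|U'_t\|_2=ct^{-3/4}$. Hence $\|U_t-U_s\|_2\leq C|t^{1/4}-s^{1/4}|$. For $\eps\leq1$, the interval $[0,1]$ is thus covered by $C/\eps$ balls of radius $\eps$ in the $L^2$ metric of $U$. For a centered Gaussian process with such covering numbers, Talagrand's small ball estimate \cite{Ta}, in the form given in \cite[Ch.~7]{Le}, states that the oscillation is at most $\eps$ with probability at least $e^{-C'/\eps}$. By self-similarity and $U_0=0$,
\begin{equation*}
 \PP\Bigl(\sup_{[0,L]}|U|\leq\eps\Bigr)\geq\exp(-C'L^{1/4}/\eps)\qquad(L\geq1).
\end{equation*}
On this event, $F_L(y'+V+U)\geq e^{-3\eps L}F_L(V+y)$ for all $y'\in[y+\eps,y+2\eps]$. Together with \eqref{eq:const}, this gives
\begin{equation*}
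 Z(L)\geq\eps\exp\bigl(-(\alpha_0+3\eps)L-C'L^{1/4}/\eps\bigr).
\end{equation*}
We let $L\to\infty$ and then $\eps\to0$.\qed

\end{document}
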